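# Publishing Degree Histograms with Node Differential Privacy: Near-Optimal Error on Subgraph-Closed Classes

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The usual way to publish a degree histogram under node differential privacy (node-DP) is to project the graph to maximum degree $\theta$, which gives sensitivity $2\theta+1$, and then add noise. We replace the projection by a linear program with the same sensitivity and a stronger loss guarantee. From it we obtain, for $0<\epsilon\le1$, a single $\epsilon$-node-DP algorithm that runs in expected polynomial time. Take any class of graphs closed under deleting nodes and edges, and let $R$ be the least worst-case expected L1 error of a private algorithm designed for that class. Our algorithm is not told the class, and its expected error on it is $O((R+1/\epsilon)\log(2+\epsilon R))$. We prove that the logarithmic factor is necessary under pure DP. On star forests of maximum degree $D\ge2$, for example, the error is $O((D/\epsilon)\log D)$, whereas projection methods add noise of order $D^2/\epsilon$.

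**Keywords:** Differential privacy; Degree distribution; Graph projection; Lower bounds

## 1. INTRODUCTION

In a social or communication network, the data of one person consists of a node and all of its edges. Node-DP [13] hides exactly this unit. It is hard to satisfy even for the degree histogram, because a single node can shift the degree of every other node.

The main tool for this problem is projection to a graph of maximum degree $\theta$. Day, Li and Lyu [6] proved that after their edge-addition projection the histogram has sensitivity $2\theta+1$, improving on the $6\theta$ of Raskhodnikova and Smith [24]. This number cannot be lowered, since it is already attained on graphs of maximum degree $\theta$. The error, however, can be far from optimal, for two reasons. The projection may alter many more nodes than necessary. Also, one value of $\theta$ sets the noise in every bin, although a node with many neighbors of degree 1 may have no effect on the bins near degree 100.

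We address both issues, and show that the resulting error is the best possible up to an unavoidable logarithmic factor. Throughout, $0<\epsilon\le1$ and error means expected L1 error. Our contributions are as follows.

1. We introduce a *relaxed projection*, which assigns a convex score to each candidate histogram for a block of bins. Its sensitivity is $2\theta+1$. It equals the distance to the true histogram up to twice the number of nodes that the *best* projection must alter. Moreover, $\theta$ only has to bound the number of neighbors whose degrees reach the block (Theorem 1).

2. We define a combinatorial parameter, the *exposure* $X(G)$. We give an $\epsilon$-node-DP algorithm with expected polynomial running time and error $O((X+1/\epsilon)\log(2+\epsilon X))$ on every graph (Theorem 2). We also show that every $(\epsilon,\epsilon/500)$-node-DP algorithm has error $\Omega(X(G))$ on some subgraph of $G$ (Theorem 3).

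3. Consequently, the error is $O((R+1/\epsilon)\log(2+\epsilon R))$ on every subgraph-closed class with optimal error $R$ (Theorem 4). No $\epsilon$-node-DP algorithm improves the logarithmic factor on all such classes (Theorem 5). Guarantees that depend only on the degree sequence, such as those of [6, 19, 24], can be off by a factor of the order of the maximum degree.

Section 2 fixes notation and reviews projection methods. Section 3 presents the algorithm, and Section 4 proves the lower bounds. Related work is in Section 5 and open problems are in Section 6.

## 2. PRELIMINARIES

### 2.1 Problem Definition

Graphs $G=(V,E)$ are finite, simple and undirected, and $n=|V|$ may be zero. We write $\Gamma(u)$ for the set of neighbors of $u$, and $\Gamma[u]=\Gamma(u)\cup\{u\}$. A graph is *$\theta$-bounded* if all its degrees are at most $\theta$. Entry $j\ge0$ of $\mathsf{hist}(G)$ counts the nodes of degree $j$, and $n_{\ge k}$ counts the nodes of degree at least $k$. A *block* is a set of bins $B=\{k,\dots,k+m-1\}$, and $\mathsf{hist}_B$ is the restriction of the histogram to $B$. We put
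$$s=\lceil1/\epsilon\rceil,\qquad\text{so that}\qquad 1\le\epsilon s\le2 .$$
All constants in asymptotic notation are absolute.

**Utility Metric.** The error of an algorithm $\mathcal A$ on $G$ is $\mathbb E\|\mathcal A(G)-\mathsf{hist}(G)\|_1$. A class $\mathcal C$ is *subgraph-closed* if it is closed under deleting nodes and edges, and $\mathrm{Sub}(G)$ is the class of all subgraphs of $G$. The *optimal error* is
$$R(\mathcal C)=\inf_{\mathcal A}\ \sup_{G\in\mathcal C}\ \mathbb E\|\mathcal A(G)-\mathsf{hist}(G)\|_1 ,$$
where $\mathcal A$ ranges over all $(\epsilon,\epsilon/500)$-node-DP algorithms. Thus our competitors may know $\mathcal C$, take unlimited time, and use approximate DP.

### 2.2 Differential Privacy

Two graphs are *neighboring*, written $G\simeq G'$, if one is obtained from the other by deleting a node with its edges. *Node distance* is the induced path metric. The *sensitivity* of a function is its largest change, in L1 norm, between neighboring graphs.

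DEFINITION 1. *An algorithm $\mathcal A$ is $(\epsilon,\delta)$-node-DP if $\Pr[\mathcal A(G)\in S]\le e^\epsilon\Pr[\mathcal A(G')\in S]+\delta$ for all $G\simeq G'$ and all events $S$. When $\delta=0$ it is $\epsilon$-node-DP, or pure.*

**Laplace and Exponential Mechanisms.** Adding $\mathsf{Lap}(\Delta/\epsilon)$ to a number of sensitivity $\Delta$ is $\epsilon$-node-DP [9]. If $f(G,y)$ has sensitivity $\Delta$ for every $y$, then so is sampling $y$ with density proportional to $\exp(-\epsilon f(G,y)/2\Delta)$ with respect to a fixed measure [23].

**Composition Properties.** Budgets add under adaptive composition, and post-processing is free. If $G$ and $G'$ are at node distance at most $r$, then
$$\Pr[\mathcal A(G')\in S]\ge e^{-r\epsilon}\Pr[\mathcal A(G)\in S]-r\delta. \tag{1}$$

**Convex Scores.** We use the following sampling result [3, 21]. Let $f$ be convex and $\beta$-Lipschitz on $[0,N]^m$, given by an evaluation oracle, and let $0<\gamma\le1$. In expected time polynomial in $m,N,\beta,1/\gamma$, one can sample from a density that is everywhere within a factor $e^{\pm\gamma}$ of the density proportional to $e^{-f}$. As usual, running times count real arithmetic operations. We also use a known inequality [7, 17], whose proof is recalled in Appendix A.

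LEMMA 1. *Let $f$ be convex on a cube in $\mathbb R^m$, or on $\mathbb R^m$, and attain its minimum. Suppose $e^{-\beta f}$ is integrable for all $\beta>0$. If $y$ has density proportional to $e^{-\beta f}$, then $\mathbb Ef(y)\le\min f+m/\beta$.*

### 2.3 Existing Graph Projection Methods

Truncation [19] deletes all nodes of degree above $\theta$. The method of [24] takes fractional degrees from a regularized maximum flow. The projection $\pi_\theta$ of [6] scans the edges in a fixed order and keeps an edge when both endpoints still have degree below $\theta$. The last two methods discard $O(\sum_v(\deg v-\theta)_+)$ edges and add noise of L1 norm $\Theta(\theta^2/\epsilon)$. Their error is therefore
$$O\Big(\sum_v(\deg v-\theta)_++\theta^2/\epsilon\Big). \tag{2}$$

The choice of discarded edges matters. Take $K_{\theta,\theta}$ with $\theta\ge2$, and attach $\theta$ new leaves to each node on its left side. If the edges of $K_{\theta,\theta}$ come first, $\pi_\theta$ isolates all $\theta^2$ leaves. Discarding those edges instead alters only $2\theta$ nodes.

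## 3. PROPOSED APPROACH

Section 3.1 gives the relaxed projection, and Section 3.2 selects $\theta$ for one block. Section 3.3 defines exposure, and Section 3.4 assembles the blocks.

### 3.1 The Relaxed Projection

We first define the quantity that will measure the projection loss.

DEFINITION 2. *A set $Z\subseteq V$ is a $(k,\theta)$-relief set if every node has at most $\theta$ neighbors that lie outside $Z$ and have degree at least $k$. The least size of such a set is $\tau_{k,\theta}(G)$.*

Let $H$ be any $\theta$-bounded spanning subgraph of $G$. The nodes whose degrees differ in $H$ and $G$ form a $(k,\theta)$-relief set for every $k$, because all other nodes keep all their edges. So $\tau_{k,\theta}(G)$ is at most the number of nodes altered by any projection. It can be much smaller: a star forest has $\tau_{2,1}=0$.

The relaxed projection treats a node $u$ fractionally in three ways. It may *delete* $u$, with weight $z_u$. It may *exempt* $u$, with weight $a_u$, in which case $u$ is left out of the histogram but still contributes to its neighbors' degrees. Or it may *count* $u$ with a set $A\subseteq\Gamma(u)$ of retained neighbors, with weight $p_{u,A}$. For integers $k,\theta\ge0$, let $P_{k,\theta}(G)$ be the set of nonnegative $(z,a,p)$ such that

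$$z_u+a_u+\sum_Ap_{u,A}=1\qquad\text{for all }u,\tag{P1}$$
$$\sum_{A\not\ni v}p_{u,A}\le z_v\qquad\text{for all }u\text{ and }v\in\Gamma(u),\tag{P2}$$
$$\sum_{u\in\Gamma(v)}\ \sum_{A\ni v,\ |A|\ge k}p_{u,A}\le\theta\qquad\text{for all }v.\tag{P3}$$

By (P2), a counted node may ignore a neighbor only to the extent that the neighbor is deleted. By (P3), each node affects a mass of at most $\theta$ in the bins from $k$ upward.

For a block $B=\{k,\dots,k+m-1\}$, let $h_B(p)\in\mathbb R^B$ have entries $\sum_u\sum_{|A|=j}p_{u,A}$ for $j\in B$. The *score* of $y\in\mathbb R^B$ is
$$\Phi_{B,\theta}(G,y)=\min_{(z,a,p)\in P_{k,\theta}(G)}\Big\{(2\theta+1)\sum_uz_u+\sum_ua_u+\|y-h_B(p)\|_1\Big\}.$$

THEOREM 1. *The score is computable in polynomial time, and is convex and 1-Lipschitz in $y$ for the L1 norm. Moreover:*

*(a) For all $G\simeq G'$ and all $y$, $\ |\Phi_{B,\theta}(G,y)-\Phi_{B,\theta}(G',y)|\le2\theta+1$.*

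*(b) For all $y$, $\ \big|\Phi_{B,\theta}(G,y)-\|y-\mathsf{hist}_B(G)\|_1\big|\le2\tau_{k,\theta}(G)$. Also, some $y\in[0,n]^B$ has score at most $\tau_{k,\theta}(G)$.*

*(c) For all $y$ and every integer $\theta'\ge0$,*
$$\|y-\mathsf{hist}_B(G)\|_1\le2\tau_{k,\theta'}(G)+\frac{2\max(\theta,\theta')+1}{2\theta+1}\,\Phi_{B,\theta}(G,y).$$

PROOF OF THEOREM 1. The constraints and the objective depend on $p$ only through the sums
$$x_{u,j}=\sum_{|A|=j}p_{u,A},\qquad x_{u,j,v}=\sum_{|A|=j,\ A\ni v}p_{u,A}.$$
Nonnegative numbers $x_{u,j},x_{u,j,v}$ with $0\le j\le\deg u$ arise from some $p\ge0$ exactly when $x_{u,j,v}\le x_{u,j}$ and $\sum_vx_{u,j,v}=jx_{u,j}$. This is because the polytope $\{\xi\in[0,1]^{\Gamma(u)}:\sum_v\xi_v=j\}$ has only 0/1 vertices. So the score is the value of a linear program of polynomial size. The objective is jointly convex and is 1-Lipschitz in $y$, and minimizing over the polytope preserves both properties.

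(a) Let $G'$ be $G$ with one more node $v^+$. A feasible point for $G$ becomes feasible for $G'$ when we set $z_{v^+}=1$ and all other new variables to zero. This raises the objective by $2\theta+1$.

Conversely, take a feasible point for $G'$. Drop the variables of $v^+$, and for each $u\in\Gamma(v^+)$ and $A\not\ni v^+$, add $p_{u,A\cup\{v^+\}}$ to $p_{u,A}$. This preserves (P1) and (P2). It preserves (P3) because retained sets only shrink. The sums $\sum z_u$ and $\sum a_u$ do not increase.

Dropping $v^+$ changes $h_B(p)$ by at most 1. Each weight $p_{u,A}$ with $v^+\in A$ moves down by one bin, which affects $B$ only if $|A|\ge k$. By (P3) for $v^+$, such weights total at most $\theta$. So $h_B(p)$ changes by at most $2\theta+1$ in all, and the objective rises by at most that much.

(c) Let $Z$ be a smallest $(k,\theta')$-relief set, and let $(z,a,p)$ be feasible. We compare the contributions of each node $u$ to $h_B(p)$ and to $\mathsf{hist}_B(G)$. If $\deg u<k$, both are zero. If $u\in Z$, they differ by at most 2. For any other $u$, (P1) and (P2) bound the difference by
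$$z_u+a_u+2\sum_{A\ne\Gamma(u)}p_{u,A}\ \le\ z_u+a_u+2\sum_{v\in\Gamma(u)}z_v .$$
Each $v$ is adjacent to at most $\theta'$ nodes of this last kind. Summing over $u$ gives
$$\|h_B(p)-\mathsf{hist}_B(G)\|_1\le2|Z|+\sum_ua_u+(2\theta'+1)\sum_uz_u .$$
Now (c) follows from the triangle inequality at an optimal point.

(b) Let $Z$ be a smallest $(k,\theta)$-relief set. Put $a_u=1$ for $u\in Z$, put $p_{u,\Gamma(u)}=1$ for $u\notin Z$, and set all other variables to zero. This point is feasible and has $\|h_B(p)-\mathsf{hist}_B(G)\|_1\le|Z|$. Hence $y=h_B(p)$ has score at most $|Z|$, and every $y$ has score at most $2|Z|+\|y-\mathsf{hist}_B(G)\|_1$. The reverse inequality is (c) with $\theta'=\theta$. □

The sensitivity bound of [6] also yields a score of sensitivity $2\theta+1$, namely $\|y-\mathsf{hist}_B(\pi_\theta(G))\|_1$. On the example of Section 2.3 with $B=\{0,\dots,\theta\}$, that score is off by at least $2\theta^2$ at $y=\mathsf{hist}_B(G)$. Ours is off by at most $2\theta$ everywhere, since the right side of $K_{\theta,\theta}$ is a relief set.

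Since $\Phi_{B,\theta}(G,y)\ge\|y\|_1-n$, Lemma 1 applies on $\mathbb R^B$, and Theorem 1 gives the following.

COROLLARY 1. *Sampling $y\in\mathbb R^B$ with density proportional to $\exp(-\eta\,\Phi_{B,\theta}(G,y)/(4\theta+2))$ is $\eta$-node-DP. Its error on $B$ is at most $3\tau_{k,\theta}(G)+(4\theta+2)m/\eta$.*

### 3.2 Parameter Selection

The best $\theta$ depends on the graph and on the block. We choose it by the exponential mechanism with a prior that favors small values. Given nonnegative functions $f_0,\dots,f_J$ of sensitivity at most 1, let $\mathsf{Select}(f,\eta)$ return $j$ with probability proportional to $4^{-j}e^{-\eta f_j(G)/2}$. This is $\eta$-node-DP.

LEMMA 2. *Suppose $f_{j^*}(G)=0$. Let $j=\mathsf{Select}(f,\eta)$ and $\bar j=\max(j,j^*)$. Then*
$$\mathbb E\bar j\le j^*+1,\qquad\mathbb E2^{\bar j}\le2\cdot2^{j^*},\qquad\mathbb E[\bar j2^{\bar j}]\le(2j^*+2)2^{j^*},\qquad\mathbb E[2^{\bar j}f_j]\le\frac{(3j^*+4)2^{j^*}}{\eta}.$$

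The proof is in Appendix B.

---
**Algorithm 1** $\mathsf{BlockRelease}$

**Input:** A graph $G$, a block $B$ of $m$ bins, a budget $\eta\le1$, an integer $N\ge2$.
**Output:** A vector in $[0,N]^B$.

1. For $j=0,\dots,\lceil\log_2N\rceil$, let $f_j=\Big(\min_{y\in[0,N]^B}\dfrac{\Phi_{B,2^j}(G,y)}{2^{j+1}+1}-\dfrac m\eta\Big)_+$.
2. $j\leftarrow\mathsf{Select}(f,\eta/2)$; $\ \theta\leftarrow2^j$.
3. **Return** a sample from $[0,N]^B$ whose density is within a factor $e^{\pm\eta/8}$ of the density proportional to $\exp\big(-\eta\,\Phi_{B,\theta}(G,y)/(8(2\theta+1))\big)$.

---

LEMMA 3. *Algorithm 1 is $\eta$-node-DP. Suppose $n\le N$, and let $Z$ be a $(k,t)$-relief set with $t\le n$, where $k=\min B$. Then the error on $B$ is*
$$O\Big(\Big(|Z|+\frac{m(t+1)}\eta\Big)\Big(1+\frac\mu m\Big)\Big),\qquad\text{where }\mu=\log_2\big(2(1+t+\eta|Z|)\big).$$

PROOF OF LEMMA 3. By Theorem 1(a), each $f_j$ has sensitivity at most 1, so Line 2 costs $\eta/2$. Exact sampling in Line 3 would cost $\eta/4$, and the approximation adds $2\cdot\eta/8$.

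Let $\theta^*=2^{j^*}$ be the least power of two that is at least $\max\{1,t,\eta|Z|/m\}$. This maximum is at most $N$, so $j^*$ is a candidate, and $j^*\le\mu$. Since $\tau_{k,\theta^*}\le|Z|\le\theta^*m/\eta$, Theorem 1(b) gives $f_{j^*}=0$.

Given $j$, Lemma 1 shows that the output $y$ satisfies
$$\mathbb E\,\frac{\Phi_{B,\theta}(G,y)}{2\theta+1}\le e^{\eta/8}\Big(f_j+\frac m\eta+\frac{8m}\eta\Big)\le2\Big(f_j+\frac{9m}\eta\Big).$$
We apply Theorem 1(c) with $\theta'=\theta^*$, and then Lemma 2. The error is at most
$$2|Z|+6\,\mathbb E\big[2^{\bar j}(f_j+9m/\eta)\big]=2|Z|+O\big(\theta^*(m+j^*)/\eta\big).$$
Finally, $\theta^*m/\eta\le2(|Z|+m(t+1)/\eta)$. □

### 3.3 Exposure

A private algorithm cannot reliably detect a change to the edges of $s$ nodes. Such a change can occur separately at each bin, and a node can be made to fall into any bin up to its degree. This suggests the following parameter.

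DEFINITION 3. *Let $S_0,S_1,\dots$ be sets of at most $s$ nodes each. A pair $(j,w)$ with $w\in S_j$ captures a node $u$ if $w\in\Gamma[u]$ and $j\le\deg u$. The exposure $X=X(G)$ is the largest number of nodes captured by any such sequence of sets.*

The next lemma turns an optimal sequence into one relief set that serves all blocks.

LEMMA 4. *There are a set $Z$ of size $X$ and integers $n\ge t_0\ge t_1\ge\dots\ge0$ such that $Z$ is a $(j,t_j)$-relief set for every $j$, and $s\sum_jt_j\le X$. Moreover, $n_{\ge K}\le X$ for every integer $K>X/s$.*

PROOF OF LEMMA 4. Fix an optimal sequence, let $Z$ be the set it captures, and put
$$t_j=\max_v\big|\{u\in\Gamma(v)\setminus Z:\deg u\ge j\}\big| .$$
Suppose $t_j>0$, and let $v$ attain this maximum. Then $|S_j|=s$, since otherwise adding $v$ to $S_j$ would capture more nodes.

For $w\in S_j$, let $c_{j,w}$ be the number of nodes captured by $(j,w)$ and by no other pair. Replacing $w$ by $v$ in $S_j$ loses at most $c_{j,w}$ nodes and gains at least $t_j$. Optimality gives $c_{j,w}\ge t_j$. Hence $s\sum_jt_j\le\sum_{j,w}c_{j,w}\le X$.

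For the last claim, suppose $X+1\le sK$ nodes have degree at least $K$. Distributing them among $S_0,\dots,S_{K-1}$ captures all of them, a contradiction. □

### 3.4 Publishing the Whole Histogram

We use the blocks $B_0=\{0\}$ and $B_i=\{2^{i-1},\dots,2^i-1\}$ for $i\ge1$. Let $k_i=\min B_i$ and $m_i=|B_i|$. To decide how many blocks to publish, we define for $K\ge1$
$$g_K(G)=\min_{(z,a,p)\in P_{K,0}(G)}\Big\{\sum_uz_u+\frac1K\sum_ua_u\Big\}.$$

LEMMA 5. *The function $g_K$ is computable in polynomial time and has sensitivity at most 1. With $t_0$ as in Lemma 4,*
$$K\,g_K(G)\le n_{\ge K}\le X+\max(K,t_0+1)\,g_K(G).$$

PROOF OF LEMMA 5. The compact linear program and the two transformations in the proof of Theorem 1 give the first sentence. Exempting the nodes of degree at least $K$, and counting all others in full, gives the left inequality.

Now take any feasible point and a node $u$ of degree at least $K$. Since $\theta=0$, (P3) forces $p_{u,\Gamma(u)}=0$. Then (P1) and (P2) give $1\le z_u+a_u+\sum_{v\in\Gamma(u)}z_v$. Sum this over all such $u$ outside the set $Z$ of Lemma 4. The result is $n_{\ge K}-X\le\sum_ua_u+(t_0+1)\sum_uz_u$, which implies the right inequality. □

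---
**Algorithm 2** $\mathsf{AdaptiveHistogram}$

**Input:** A graph $G$ and a budget $\epsilon\le1$.
**Output:** A noisy degree histogram.

1. $N\leftarrow\max\{2,\lceil2(n+\mathsf{Lap}(3/\epsilon))\rceil\}$.
2. For $j=0,\dots,\lceil\log_2N\rceil+1$, let $f_j=(g_{2^j}(G)-s)_+$.
3. $L\leftarrow\mathsf{Select}(f,\epsilon/3)$; $\ K\leftarrow2^L$.
4. For $i=0,\dots,L$, let $\eta_i=\dfrac{\epsilon}{6(L+1)}+\dfrac{\epsilon}{18m_i}$ and $y_{B_i}\leftarrow\mathsf{BlockRelease}(G,B_i,\eta_i,N)$.
5. Set $y_j=0$ for $j\ge K$. If $\|y\|_1>N$, scale $y$ to have norm $N$.
6. **Return** $y$.

---

The second term of $\eta_i$ gives extra budget to the small blocks, where selecting $\theta$ costs more than publishing the bins.

THEOREM 2. *For $0<\epsilon\le1$, Algorithm 2 is $\epsilon$-node-DP and runs in expected time polynomial in $n$ and $1/\epsilon$. On every graph $G$, its error is $O\big((X+1/\epsilon)\log(2+\epsilon X)\big)$, where $X=X(G)$.*

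PROOF OF THEOREM 2. Since $\sum_i1/m_i\le3$, we have $\sum_i\eta_i\le\epsilon/3$. So Lines 1, 3 and 4 each cost at most $\epsilon/3$. Given $N$, the expected running time is polynomial in $n$, $N$ and $1/\epsilon$, and $N$ has an exponential tail.

Put $M=\max(X,s)$ and $\lambda=\log_2(2M/s)\ge1$. It suffices to bound the error by $O(\lambda M)$.

*The size bound.* The event $N<n$ has probability at most $\frac12e^{-\epsilon n/6}$, and on it the distance to $\mathsf{hist}(G)$ is at most $N+n\le2n$. It therefore contributes $O(1/\epsilon)$. From now on fix $N\ge n$. Scaling in Line 5 moves $y$ by $\|y\|_1-N\le\|y-\mathsf{hist}(G)\|_1$, so it at most doubles the error. We analyze $y$ before scaling.

*The unpublished bins.* Take $Z$ and $(t_j)$ from Lemma 4. Let $K^*=2^{L^*}$ be the least power of two, with $L^*\ge0$, that exceeds $X/s$. Then
$$sK^*\le2M,\qquad L^*\le\lambda,\qquad t_0+1\le K^*.$$
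Also $K^*\le2N$, so $L^*$ is a candidate in Line 3. Lemmas 4 and 5 give $g_{K^*}\le X/K^*<s$, so $f_{L^*}=0$. The error on the bins from $K$ upward is $n_{\ge K}$. By Lemmas 5 and 2,
$$\mathbb E\,n_{\ge K}\le X+\mathbb E\big[\max(K,K^*)(s+f_L)\big]=O\big(X+sK^*(L^*+1)\big)=O(\lambda M).$$

*The published bins.* Fix $L$, and apply Lemma 3 to $B_i$ with the set $Z$ and $t=t_{k_i}$. We have $t\le M/s$ and $\eta_i|Z|\le\epsilon X\le2M/s$, so $\mu\le3\lambda$. The two terms of $\eta_i$ give
$$\frac{m_i+\lambda}{\eta_i}\le\frac{(6(L+1)+18\lambda)\,m_i}{\epsilon}.$$
So the error on $B_i$ is
$$O\Big(X\Big(1+\frac\lambda{m_i}\Big)+(L+\lambda)\,s\,m_i(t_{k_i}+1)\Big).$$

For $i\ge1$, we have $m_i\le2m_{i-1}$ and $(t_j)$ is nonincreasing, so $m_it_{k_i}\le2\sum_{j\in B_{i-1}}t_j$. Hence $s\sum_im_it_{k_i}\le3X$ by Lemma 4. Also $\sum_{i\le L}m_i=K$ and $\sum_i1/m_i\le3$. The total error on the published blocks is thus $O((L+\lambda)(X+sK))$. By Lemma 2, its expectation over $L$ is $O((L^*+\lambda)(X+sK^*))=O(\lambda M)$. □

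## 4. OPTIMALITY

We now show that exposure is also a lower bound. We then compare with earlier guarantees and show that the logarithmic factor is needed.

### 4.1 A Lower Bound for Every Graph

THEOREM 3. *There is an absolute constant $c>0$ such that $R(\mathrm{Sub}(G))\ge cX(G)$ for every graph $G$ and every $0<\epsilon\le1$.*

We start from a private form of Assouad's argument (cf. [1]).

LEMMA 6. *Let $H_\sigma$ be subgraphs of $G$ indexed by bit strings $\sigma=(\sigma_i)$ of a fixed length, and let $I_i$ be disjoint sets of bins. Suppose that:*

- *flipping one bit moves $H_\sigma$ by node distance at most $2s$;*
- *the restriction of $\mathsf{hist}(H_\sigma)$ to $I_i$ depends only on $\sigma_i$, and its two values are at L1 distance $w_i$.*

*Then $R(\mathrm{Sub}(G))\ge\frac1{400}\sum_iw_i$.*

PROOF OF LEMMA 6. From the output, guess $\sigma_i$ by choosing the nearer of the two values on $I_i$. A wrong guess means a distance of at least $w_i/2$ on $I_i$. Apply (1) with $r=2s\le4/\epsilon$ and $\delta=\epsilon/500$. For two strings that differ only in bit $i$, the two probabilities of guessing $\sigma_i$ wrongly sum to at least $e^{-4}-4/500>1/100$. Averaging over a uniform $\sigma$ and summing over $i$ proves the lemma. □

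The difficulty in applying Lemma 6 is that changing an edge alters the degrees at both of its ends, and these effects can cancel in the histogram. We avoid this by swapping two edges that share an endpoint.

A *fork* $(v;u,u')$ consists of a *center* $v$ and two distinct neighbors $u,u'$ of $v$, called its *tips*. A *fork system* is a set of forks, each with an integer *level* $j\ge0$, such that:

- no node is a tip of two forks;
- the tips of a fork of level $j$ have degree at least $j$ in $G$;
- the forks of each level have at most $s$ distinct centers.

LEMMA 7. *If $X\ge16s$, then $G$ has a fork system with at least $X/48$ forks.*

PROOF OF LEMMA 7. Take an optimal sequence, and assign each captured node to one pair $(j,w)$ that captures it. For each $(j,w)$, group its assigned nodes other than $w$ in twos, forming forks with center $w$ and level $j$. At most two nodes per pair $(j,w)$ are left over. If at most $X/2$ nodes are left over in total, we have at least $X/4$ forks.

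Otherwise put $\ell=\lfloor X/(8s)\rfloor\ge2$, so that $X/16\le s\ell\le X/8$. A leftover node of degree below $\ell$ is assigned to a pair with $j<\ell$. There are at most $2s\ell\le X/4$ such nodes. So we can choose a set $Y$ of exactly $2s\ell$ nodes of degree at least $\ell$.

Take a maximal family of forks with distinct tips, all in $Y$. It has at most $s\ell$ forks, so placing at most $s$ at each of the levels $0,\dots,\ell-1$ makes it a fork system. If fewer than $s$ nodes of $Y$ are not tips, it has at least $s\ell/2$ forks.

Otherwise pick $s$ nodes of $Y$ that are not tips. By maximality, their neighborhoods are pairwise disjoint. Each of them is then the center of $\lfloor\ell/2\rfloor\ge\ell/3$ forks with distinct tips. These form a new system, at level 0, with at least $s\ell/3\ge X/48$ forks. □

LEMMA 8. *If $G$ has a fork system with $F$ forks, then $R(\mathrm{Sub}(G))=\Omega(F)$.*

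PROOF OF LEMMA 8. Suppose first that at least half of the forks have level at most 5. Then some level has at least $F/12$ forks. Let $H_1$ be the spanning subgraph formed by the edges of these forks, and let $H_0$ be the edgeless graph on $V$. We can pass from one to the other by deleting and reinserting at most $s$ centers. Their counts in bin 0 differ by at least $F/6$, so Lemma 6 applies with one bit.

Otherwise, for some $r\in\{0,\dots,7\}$, at least $F/16$ forks have a level of the form $8i+6+r$ with $i\ge0$. Keep only these, and call $i$ the *index* of the fork. Each tip of a fork of index $i$ has at least $8i+4$ neighbors outside that fork.

Put each node into a set $W$ independently with probability $1/2$. Call a fork $(v;u,u')$ of index $i$ *good* if $v\in W$, $u\notin W$, $u'\notin W$, and each tip has at least $4i+2$ neighbors in $W$ outside the fork. The first three conditions hold with probability $1/8$ and are independent of the two conditions on neighbors. Those two each have probability at least $1/2$ and are increasing in $W$. They are therefore positively correlated, by Harris's inequality [12]. So a fork is good with probability at least $1/32$, and we fix $W$ with at least $F/512$ good forks.

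We now define a spanning subgraph $H_\sigma$. For each good fork $(v;u,u')$ of index $i$, include:

- $4i$ fixed edges from $u$ to $W\setminus\{v\}$;
- $4i+2$ fixed edges from $u'$ to $W\setminus\{v\}$;
- the edge $vu$ if $\sigma_i=0$, and the edge $vu'$ if $\sigma_i=1$.

Every edge joins a tip outside $W$ to a node of $W$. So the two tips have degrees $(4i+1,4i+2)$ if $\sigma_i=0$, and $(4i,4i+3)$ if $\sigma_i=1$. No other degree depends on $\sigma$, since each fork contributes exactly one edge to its center in either case.

Take $I_i=\{4i,\dots,4i+3\}$. The histogram on $I_i$ depends only on $\sigma_i$, and $w_i$ is four times the number of good forks of index $i$. Flipping $\sigma_i$ changes only edges at the centers of one level, which costs node distance at most $2s$. Lemma 6 applies with $\sum_iw_i\ge F/128$. □

PROOF OF THEOREM 3. If $X\ge16s$, combine Lemmas 7 and 8. Otherwise $\min(n,s)\ge X/16$. Apply Lemma 6, on bin 0, to the graph with no nodes and an edgeless subgraph with $\min(n,s)$ nodes. □

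THEOREM 4. *Let $0<\epsilon\le1$, and let $\mathcal C$ be a subgraph-closed class with finite optimal error $R=R(\mathcal C)$. On every graph in $\mathcal C$, Algorithm 2 has error*
$$O\big((R+1/\epsilon)\log(2+\epsilon R)\big).$$
*If $\mathcal C$ contains a graph with at least $1/\epsilon$ nodes, this is $O(R\log(2+\epsilon R))$.*

PROOF OF THEOREM 4. For $G\in\mathcal C$ we have $\mathrm{Sub}(G)\subseteq\mathcal C$, so $X(G)\le R/c$ by Theorem 3. Now apply Theorem 2. A graph with at least $s$ nodes has $X\ge s$, and in that case $R\ge c/\epsilon$. □

### 4.2 Comparison with Existing Methods

For any $\theta$, every captured node of degree at most $\theta$ lies in the closed neighborhood of one of at most $s(\theta+1)$ nodes. At most $\sum_v(\deg v-\theta)_+$ nodes have larger degree. Hence
$$X\le s(\theta+1)^2+2\sum_v(\deg v-\theta)_+ .$$
So Theorem 2 is never worse than (2) at the best $\theta\ge1$ by more than its logarithmic factor. That factor can be a real loss when a good $\theta$ is known in advance, and Corollary 1 avoids it in that case.

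The gain, on the other hand, can be polynomial. For $1\le d\le D$, let $\mathcal C_{d,D}$ consist of the $D$-bounded graphs in which every edge has an endpoint of degree at most $d$. It includes the user–item graphs with at most $d$ items per user and $D$ users per item. The case $d=1$ gives the $D$-bounded star forests, and $d=D$ gives all $D$-bounded graphs.

LEMMA 9. *$R(\mathcal C_{d,D})=\Theta(dD/\epsilon)$, and the upper bound is attained under pure DP.*

PROOF OF LEMMA 9. Every graph in the class has $\tau_{0,D}=\tau_{d+1,d}=0$. Apply Corollary 1 with $\eta=\epsilon/2$ to $\{0,\dots,d\}$ with $\theta=D$, and, if $d<D$, to $\{d+1,\dots,D\}$ with $\theta=d$. The total error is $O(dD/\epsilon)$.

For the lower bound, take $sd$ disjoint copies of $K_{d,D}$. Distribute one node of degree $D$ from each copy among $S_0,\dots,S_{d-1}$. This captures at least $sdD$ nodes, and Theorem 3 applies. □

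Algorithm 2 thus has error $O((dD/\epsilon)\log(2D))$ on $\mathcal C_{d,D}$, without knowing $d$ or $D$. For the bound (2) to be finite on this class one needs $\theta\ge D$, and it is then of order at least $D^2/\epsilon$.

No analysis based on degree sequences alone can close this gap. Let $G_1$ consist of $sD$ copies of $K_{D,D}$ and a disjoint matching with $sD^3$ edges. Let $G_2$ consist of $2sD^2$ stars with $D$ leaves each. The two graphs have the same degree sequence. By the proof of Lemma 9, $R(\mathrm{Sub}(G_1))=\Omega(D^2/\epsilon)$, while $R(\mathrm{Sub}(G_2))=O(D/\epsilon)$.

### 4.3 The Cost of Not Knowing the Class

THEOREM 5. *Let $0<\epsilon\le1$ and $\rho>0$. Suppose an $\epsilon$-node-DP algorithm has error at most $\rho/\epsilon$ on every edgeless graph. Then for every integer $D\ge30\rho$, its error on some graph in $\mathcal C_{1,D}$ is at least $\frac D{8\epsilon}\ln\frac D{4\rho}$.*

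PROOF OF THEOREM 5. Let $t=\lfloor\epsilon^{-1}\ln(D/4\rho)\rfloor$. The logarithm is at least 2, so $t\ge\frac1{2\epsilon}\ln(D/4\rho)\ge1/\epsilon$. Let $G$ consist of $t$ stars with $D$ leaves each, and let $G_0$ be $G$ with the centers deleted. Bin 0 has count $0$ in $G$ and count $tD$ in $G_0$.

Let $S$ be the event that the published count in bin 0 is at most $tD/2$. On $G_0$, Markov's inequality gives $\Pr[S]\le2\rho/(\epsilon tD)\le2\rho/D$. On $G$, (1) then gives $\Pr[S]\le e^{\epsilon t}\cdot2\rho/D\le1/2$. So the error on $G$ is at least $tD/4$. □

The edgeless graphs have optimal error $\Theta(1/\epsilon)$, and $\mathcal C_{1,D}$ has optimal error $\Theta(D/\epsilon)$. Suppose a pure algorithm has error at most $R\,\varphi(\epsilon R)$ on all of these classes, for a fixed nondecreasing function $\varphi$. Theorem 5 forces $\varphi(x)=\Omega(\log x)$ as $x\to\infty$. Hence, for expected error under pure DP, the dependence on $R$ in Theorem 4 is optimal up to a constant factor.

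## 5. RELATED WORK

**Degree Distributions under Node-DP.** The closest works are [6, 19, 24], described in Section 2.3. Later projections address continual release [16] and stability of the retained edge set [2], and [25] studies the local model. Hu, Ding and Dong [15] reduce node-DP to edge-DP at a cost governed by the maximum degree $D$. Their summary table lists an error of order $D^{3/2}$ for degree distributions. By Lemma 9 with $d=D$, such a bound cannot hold for expected L1 error over unit-width bins, so we do not use it as a baseline.

**Scores Defined by Convex Programs.** The fractional deletion variables $z$ come from the linear program of Blocki et al. [4]. Extending the score of the exponential mechanism, instead of the statistic, goes back to Borgs, Chayes and Smith [5]; see [22] for a recent linear programming version. Convex programs were combined with log-concave sampling for pure DP in [14]. Selecting among extensions of different sensitivities is the subject of the generalized exponential mechanism [24]. To our knowledge, the new ingredients here are the exemption variables, the capacity constraint restricted by degree, exposure, and the fork construction.

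**Adaptive Guarantees.** For real-valued statistics, error bounds in terms of the sub-datasets of the input are known for monotone functions [10], for black-box functions [20], and for the number of connected components [18]. For the histogram, the number of bins also affects the error, and exposure accounts for this. Theorem 5 is a group-privacy argument in the style of [11]. A doubly logarithmic cost of adaptation, for constant-probability error in mean estimation, appears in [8].

## 6. CONCLUSION

We kept the sensitivity $2\theta+1$ of the edge-addition projection while strengthening its loss guarantee and letting $\theta$ vary across bins. The resulting algorithm is within an optimal logarithmic factor of the best error on every subgraph-closed class that contains a graph with at least $1/\epsilon$ nodes, for $\epsilon\le1$.

The method publishes a histogram and does not produce a projected graph. It is also much slower than edge addition, and we have neither optimized its constants nor tested it experimentally. Open problems include a nearly linear time version, and the extension to classes closed only under node deletion.

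## 7. REFERENCES

[1] J. Acharya, Z. Sun, and H. Zhang. Differentially private Assouad, Fano, and Le Cam. In *ALT*, 2021.

[2] I. Aden-Ali, A. Sealfon, A. Smith, T. Steinke, and J. Ullman. Node differential privacy via node-stable graph projections. arXiv:2611.33672, 2026.

[3] R. Bassily, A. Smith, and A. Thakurta. Private empirical risk minimization: Efficient algorithms and tight error bounds. In *FOCS*, 2014. arXiv:1405.7085.

[4] J. Blocki, A. Blum, A. Datta, and O. Sheffet. Differentially private data analysis of social networks via restricted sensitivity. In *ITCS*, 2013.

[5] C. Borgs, J. Chayes, and A. Smith. Private graphon estimation for sparse graphs. In *NIPS*, 2015.

[6] W.-Y. Day, N. Li, and M. Lyu. Publishing graph degree distribution with node differential privacy. In *SIGMOD*, 2016.

[7] E. de Klerk and M. Laurent. Comparison of Lasserre's measure-based bounds for polynomial optimization to bounds obtained by simulated annealing. *Math. Oper. Res.*, 43(4), 2018.

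[8] W. Dong and K. Yi. Universal private estimators. In *PODS*, 2023.

[9] C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. In *TCC*, 2006.

[10] J. Fang, W. Dong, and K. Yi. Shifted inverse: A general mechanism for monotonic functions under user differential privacy. In *CCS*, 2022.

[11] M. Hardt and K. Talwar. On the geometry of differential privacy. In *STOC*, 2010.

[12] T. E. Harris. A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philos. Soc.*, 56, 1960.

[13] M. Hay, C. Li, G. Miklau, and D. Jensen. Accurate estimation of the degree distribution of private networks. In *ICDM*, 2009.

[14] S. B. Hopkins, G. Kamath, and M. Majid. Efficient mean estimation with pure differential privacy via a sum-of-squares exponential mechanism. In *STOC*, 2022.

[15] Y. Hu, H. Ding, and W. Dong. N2E: A general framework to reduce node-differential privacy to edge-differential privacy for graph analytics. *Proc. ACM Manag. Data*, 3(6), 2025.

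[16] P. Jain, A. Smith, and C. Wagaman. Time-aware projections: Truly node-private graph statistics under continual observation. In *IEEE S&P*, 2024.

[17] A. T. Kalai and S. Vempala. Simulated annealing for convex optimization. *Math. Oper. Res.*, 31(2), 2006.

[18] I. Kalemaj, S. Raskhodnikova, A. Smith, and C. E. Tsourakakis. Node-differentially private estimation of the number of connected components. In *PODS*, 2023.

[19] S. P. Kasiviswanathan, K. Nissim, S. Raskhodnikova, and A. Smith. Analyzing graphs with node differential privacy. In *TCC*, 2013.

[20] E. Linder, S. Raskhodnikova, A. Smith, and T. Steinke. Privately evaluating untrusted black-box functions. arXiv:2503.19268, 2025.

[21] O. Mangoubi and N. K. Vishnoi. Sampling from log-concave distributions with infinity-distance guarantees. In *NeurIPS*, 2022.

[22] L. Marchis, O. Klopp, P.-L. Loh, and I. Zadik. Near-optimal node-private community estimation in polynomial-time. arXiv:2607.09441, 2026.

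[23] F. McSherry and K. Talwar. Mechanism design via differential privacy. In *FOCS*, 2007.

[24] S. Raskhodnikova and A. Smith. Efficient Lipschitz extensions for high-dimensional graph statistics and node private degree distributions. arXiv:1504.07912, 2015.

[25] S. Raskhodnikova, A. Smith, C. Wagaman, and A. Zavyalov. Local node differential privacy. arXiv:2602.15802, 2026.

## APPENDIX

### A. PROOF OF LEMMA 1

Translate so that $\min f=f(0)=0$. Let $Y$ be the domain and $I(\beta)=\int_Ye^{-\beta f}$. For $0<b<1$, convexity gives $bY\subseteq Y$ and $f(by)\le bf(y)$. Hence
$$I(\beta/b)\ge b^m\int_Ye^{-\beta f(by)/b}\,dy\ge b^mI(\beta).$$
So $\beta^mI(\beta)$ is nondecreasing. Its logarithmic derivative is $m/\beta-\mathbb Ef(y)$, which is therefore nonnegative. □

### B. PROOF OF LEMMA 2

Comparing with the weight of $j^*$ gives $\Pr[j=i]\le4^{j^*-i}e^{-\eta f_i/2}$ for every $i$. In particular, $\Pr[j=j^*+r]\le4^{-r}$ for $r\ge1$. The first three bounds follow from
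$$\sum_{r\ge1}r4^{-r}<1,\qquad\sum_{r\ge1}2^{-r}=1,\qquad\sum_{r\ge1}r2^{-r}=2 .$$

For the last bound, we split $\mathbb E[2^{\bar j}\eta f_j]$ according to whether $j>j^*$. Since $xe^{-x/2}\le1$ for $x\ge0$, the part with $j>j^*$ is at most $\sum_{r\ge1}2^{j^*+r}4^{-r}=2^{j^*}$. For the other part,
$$\Pr[j\le j^*,\ \eta f_j>x]\le\min\big\{1,\ \tfrac43\,4^{j^*}e^{-x/2}\big\}.$$
Integrating over $x\ge0$ gives at most $2\ln(\frac434^{j^*})+2\le3j^*+3$. So this part is at most $(3j^*+3)2^{j^*}$, and adding the two parts completes the proof. □
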